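# An optimal proximal stochastic gradient method for an unknown metric: The price of scaling in non-convex problems

Claude

*Autonomous unpublished manuscript*

*Keywords:* Variable metric, Stochastic optimization, Non-convex optimization, Oracle complexity, Momentum

**Abstract.** Variable metric stochastic gradient methods try to imitate a good preconditioner without knowing it. We determine how well this can be done for non-convex composite problems. Suppose that the loss is $L$-smooth, and its stochastic gradients have variance $\sigma^2$, in an unknown metric with eigenvalues in $[1/\mu,\mu]$. Let $\Delta$ be the initial optimality gap. We prove that, for all sufficiently small $\epsilon$, the dimension-free complexity of finding an $\epsilon$-stationary point in that metric is

$$\Theta\left(\mu^{3/2}\,\frac{L\Delta}{\epsilon^2}+\mu^{3}\,\frac{L\Delta\sigma^2}{\epsilon^4}\right).$$

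The lower bound holds for randomized algorithms and diagonal metrics. The upper bound is attained by a proximal momentum method that uses no scaling matrix. For the stochastic gradient method with the best constant learning rate and sample size, the two factors are $\mu^2$ and $\mu^4$.

## 1. Introduction

Training a regularized classifier leads to the problem

$$\min_{x\in\mathbb R^d}P(x):=F(x)+R(x),\tag{1}$$

where the loss $F$ is smooth and possibly non-convex, and the regularizer $R$ is convex. The gradient of $F$ is usually replaced by an average $g_{\mathcal N_k}$ of $N_k$ stochastic gradients. Cascarano et al. [1] study the iteration

$$x^{(k+1)}=\operatorname{prox}^{D_k}_{\alpha_kR}\left(x^{(k)}-\alpha_kD_k^{-1}g_{\mathcal N_k}(x^{(k)})\right),\tag{2}$$

with scaling matrices whose eigenvalues lie in $[1/\mu,\mu]$. They prove convergence and, in the tradition of AdaGrad, Adam and AdaBelief [2–4], build $D_k$ from the observed gradients. The purpose of the scaling is speed. They point out, however, that there may be no general rule for choosing it.

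We give this question a quantitative answer. Suppose that a good metric $D$ exists, in which $F$ is $L$-smooth and the noise has variance $\sigma^2$. Stationarity in that metric is measured by

$$S_D(x)^2:=2L\max_{q\in\mathbb R^d}\left\{\nabla F(x)^T(x-q)+R(x)-R(q)-\frac L2\|q-x\|_D^2\right\}.\tag{3}$$

Up to the factor $2L$, this is the model decrease used in [1]; see also [5]. If $R=0$, then $S_D(x)=\|\nabla F(x)\|_{D^{-1}}$.

When $D$ is known, $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients suffice to reach an $\epsilon$-stationary point [6]. This is optimal [7,8], so momentum cannot improve the order. When $D$ is unknown, one can take $D_k=I$. For $R=0$, the Euclidean smoothness constant, variance and target accuracy become $L\mu$, $\mu\sigma^2$ and $\epsilon/\sqrt\mu$. The two terms are then multiplied by $\mu^2$ and $\mu^4$. We ask how much of this loss any algorithm can recover.

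Competition with the best preconditioner has mostly been studied for convex problems. Examples include multidimensional backtracking [9], near-optimal scaling of linear systems [10] and online scaling [11]; see also [12]. For non-convex problems, AdaGrad has been analyzed under coordinate-wise assumptions, with stationarity measured in the $\ell_1$ norm [13,14]. To our knowledge, the optimal dependence on $\mu$ for (3) was not known.

*Contributions.* We determine both exponents, with no logarithmic gap.

- A proximal method with random momentum pays only the factors $\mu^{3/2}$ and $\mu^3$ (Theorem 1). It allows any convex $R$ and any metric, diagonal or not.
- The stochastic gradient method with constant parameters cannot avoid $\mu^2$ and $\mu^4$ (Theorem 2). Momentum therefore gives a polynomial gain in both terms, without convexity or Lipschitz continuity of the Hessian.
- No algorithm improves on $\mu^{3/2}$ and $\mu^3$, even if $R=0$ and the metric is known to be diagonal (Theorem 3). This includes every rule that computes $D_k$, $\alpha_k$ and $N_k$ in (2) from stochastic gradients.

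Several ingredients come from earlier work. The method has the three-sequence form of Auslender and Teboulle [15]. Its exponential mixing times come from continuized acceleration [16], and Zhang and Cutkosky [17] used exponential scaling for non-convex problems. Adding a kinetic term to the objective is a standard device; see [18].

Averaging gradients over a small ball goes back to Goldstein [19]. For $R=0$ and Lipschitz $F$, the exponent $3$ in the upper bound can also be deduced from the results of Cutkosky, Mehta and Orabona [20] by choosing the radius appropriately. Their rate corresponding to the exponent $3/2$ requires exact gradients and a Lipschitz Hessian. Our lower bound uses the zero-chain framework of [7,8], together with random partitions of the kind used in submodular optimization [21,22].

*Notations*

- For $\mu\ge1$, $\mathcal M_\mu$ is the set of symmetric matrices with spectrum in $[1/\mu,\mu]$, and $\|x\|_D^2=x^TDx$.
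- $\operatorname{prox}^D_{\alpha R}(x)$ is the minimizer of $R(q)+\|q-x\|_D^2/(2\alpha)$. We omit $D$ when $D=I$.
- We write $u_+=\max(u,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. The method and its convergence analysis

We say that a problem belongs to $\mathcal P(\mu,L,\Delta,\sigma)$, with metric $D\in\mathcal M_\mu$, if the following hold.

(i) $R$ is proper, convex and lower semicontinuous, and $P(x^{(0)})-\inf P\le\Delta$.

(ii) $F$ is differentiable and $\|\nabla F(x)-\nabla F(y)\|_{D^{-1}}\le L\|x-y\|_D$ for all $x,y\in\mathbb R^d$.

(iii) A query at $x$ returns $g(x,\zeta)$, with $\zeta$ drawn independently at each query. Moreover, $\mathbb E\,g(x,\zeta)=\nabla F(x)$ and $\mathbb E\|g(x,\zeta)-\nabla F(x)\|^2_{D^{-1}}\le\sigma^2$.

An algorithm knows $R,\mu,L,\Delta,\sigma$, but not $D$. Its cost is the number of queries.

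---

**Algorithm 1** Proximal stochastic gradient method with random momentum.

Set $M=\lceil2\sqrt\mu\,\rceil$, $\theta=1/M$, $\alpha=M/(2L\mu)$ and $z^{(0)}=x^{(0)}$. Fix $K\ge2M$ and sample sizes $N_0,\dots,N_{K-1}$.

FOR $k=0,\dots,K-1$

STEP 1. *Random mixing.* Draw an independent exponential variable $\xi_k$ of mean one. Set $\tau_k=1-\exp(-\theta\xi_k)$ and
$$y^{(k)}=x^{(k)}+\tau_k(z^{(k)}-x^{(k)}).$$

STEP 2. *Proximal step.* Average $N_k$ stochastic gradients at $y^{(k)}$ and set
$$z^{(k+1)}=\operatorname{prox}_{\alpha R}\left(z^{(k)}-\alpha g_{\mathcal N_k}(y^{(k)})\right).$$

STEP 3. *Correction.* Set $x^{(k+1)}=y^{(k)}+\theta(z^{(k+1)}-z^{(k)})$.

END FOR

Draw $k$ uniformly from $\{0,\dots,K-M-1\}$ and return $\hat x=\frac1M\sum_{j=1}^Mz^{(k+j)}$.

---

Throughout this section, let

$$v^{(k)}=z^{(k)}-x^{(k)},\qquad d^{(k)}=z^{(k+1)}-z^{(k)},\qquad e^{(k)}=g_{\mathcal N_k}(y^{(k)})-\nabla F(y^{(k)}).$$

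Lemma 1 is the identity that replaces convexity of $F$; compare [16,17]. It follows from integration by parts.

**Lemma 1.** *Let $\phi$ be continuously differentiable on $[0,\infty)$, with $\phi$ and $\phi'$ bounded. If $\xi$ is exponential with mean one, then $\mathbb E\phi(\xi)-\phi(0)=\mathbb E\phi'(\xi)$.*

Lemma 2 shows that the iterates move slowly on average.

**Lemma 2.** *Under (i)–(iii),*

$$L^2\mu\sum_{k=0}^{K-1}\mathbb E\left(2\|v^{(k)}\|^2+\|d^{(k)}\|^2\right)\le2M^3\left(L\Delta+\sum_{k=0}^{K-1}\frac{\sigma^2}{N_k}\right).\tag{4}$$

**Proof.** By induction, $x^{(k)}$ and $y^{(k)}$ are convex combinations of $z^{(0)},\dots,z^{(k)}$ in which $z^{(k)}$ has weight at least $\theta$. Indeed, Step 1 cannot decrease this weight, and Step 3 transfers weight $\theta$ from $z^{(k)}$ to $z^{(k+1)}$.

Let $r_k$ and $r_k'$ be the same combinations of the values $R(z^{(j)})$. Then $r_k\ge R(x^{(k)})$, $r_k'\ge R(y^{(k)})$, and

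$$r_k'=r_k+\tau_k(R(z^{(k)})-r_k),\qquad r_{k+1}=r_k'+\theta(R(z^{(k+1)})-R(z^{(k)})).$$

Fix $k$, drop the index, and mark the next iterate by a plus. Put $u=z-y=\exp(-\theta\xi)v$. Lemma 1, applied conditionally on the past, gives

$$\mathbb E[F(y)+r'-F(x)-r]=\theta\,\mathbb E[\nabla F(y)^Tu+R(z)-r'].$$

The gradient of $F$ is $L\mu$-Lipschitz in the Euclidean norm, and $L\mu\theta^2/2=\theta/(4\alpha)$. Hence

$$F(x^+)+r^+-F(y)-r'\le\theta[\nabla F(y)^Td+R(z^+)-R(z)]+\frac\theta{4\alpha}\|d\|^2.$$

Since $-\nabla F(y)-e-d/\alpha\in\partial R(z^+)$ and $z^+-y=u+d$, we also have

$$\nabla F(y)^T(u+d)+R(z^+)-r'\le-(e+d/\alpha)^T(u+d).$$

Combining these relations with $\mathbb E\,e^Tu=0$ yields

$$\mathbb E[F(x^+)+r^+-F(x)-r]\le\mathbb E\left[-\frac\theta\alpha d^Tu-\frac{3\theta}{4\alpha}\|d\|^2-\theta e^Td\right].\tag{5}$$

Next, $v^+=u+(1-\theta)d$ and $\mathbb E\|u\|^2=\mathbb E\|v\|^2/(1+2\theta)$. As $\theta\le1/2$,

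$$\frac\theta{2\alpha(1-\theta)}\mathbb E\left[\|v^+\|^2-\|v\|^2\right]\le\mathbb E\left[\frac\theta\alpha d^Tu+\frac\theta{2\alpha}\|d\|^2-\frac{\theta^2}{2\alpha}\|v\|^2\right].\tag{6}$$

Define $\mathcal E_k=F(x^{(k)})+r_k+\frac\theta{2\alpha(1-\theta)}\|v^{(k)}\|^2$. Add (5) and (6), and use

$$-e^Td\le\frac{\|d\|^2}{8\alpha}+2\alpha\|e\|^2,\qquad\mathbb E\|e\|^2\le\frac{\mu\sigma^2}{N_k}.$$

This gives

$$\mathbb E[\mathcal E_{k+1}-\mathcal E_k]\le-\frac{L\mu\theta^3}2\,\mathbb E\left(2\|v^{(k)}\|^2+\|d^{(k)}\|^2\right)+\frac{\sigma^2}{LN_k}.$$

Sum over $k$, using $\mathcal E_0=P(x^{(0)})$ and $\mathcal E_K\ge\inf P$. □

Lemma 3 turns slow Euclidean motion over $M$ steps into stationarity in the unknown metric.

**Lemma 3.** *Fix $k$, and let all sums run over $j=k,\dots,k+M-1$. Define*

$$\bar z=\frac1M\sum_jz^{(j+1)},\qquad\ell_k=\sum_j\left(\tau_j\|v^{(j)}\|+\theta\|d^{(j)}\|\right),$$

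$$\nu_k^2=\|v^{(k)}\|^2+\|v^{(k+M)}\|^2+\frac1M\sum_j\|v^{(j+1)}\|^2,\qquad E_k^2=\frac1M\sum_j\|e^{(j)}\|^2_{D^{-1}}.$$

*Then $S_D(\bar z)^2\le64L^2\mu(\ell_k^2+\nu_k^2)+4E_k^2$.*

**Proof.** The polygon $x^{(k)},y^{(k)},x^{(k+1)},\dots,x^{(k+M)}$ has length $\ell_k$. With $\varrho=2(\ell_k+\nu_k)$, each of the quantities

$$\|y^{(j)}-\bar z\|,\quad\|z^{(k)}-\bar z\|,\quad\|z^{(k+M)}-z^{(k)}\|,\quad\Big(\frac1M\sum_j\|z^{(j+1)}-\bar z\|^2\Big)^{1/2}$$

is therefore at most $\varrho$. Put $A=L\sqrt\mu\,\varrho$ and

$$w_j=\nabla F(\bar z)-\nabla F(y^{(j)})-e^{(j)}.$$

By (ii), the root mean square of $\|w_j\|_{D^{-1}}$ is at most $A+E_k$.

For every $q$, convexity of $R$ and the optimality condition of Step 2 give

$$\nabla F(\bar z)^T(\bar z-q)+R(\bar z)-R(q)\le\frac1M\sum_j\left(w_j-\frac{d^{(j)}}\alpha\right)^T(z^{(j+1)}-q).$$

Split $z^{(j+1)}-q=(z^{(j+1)}-\bar z)+(\bar z-q)$. Since $1/(\alpha M)\le L/2$, the three resulting terms satisfy

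$$\frac1M\sum_j\left(w_j-\frac{d^{(j)}}\alpha\right)^T(\bar z-q)\le\left(\frac32A+E_k\right)\|\bar z-q\|_D,$$

$$\frac1M\sum_jw_j^T(z^{(j+1)}-\bar z)\le\frac{A(A+E_k)}L,$$

$$-\frac1{\alpha M}\sum_j(d^{(j)})^T(z^{(j+1)}-\bar z)\le\frac{\|z^{(k)}-\bar z\|^2}{2\alpha M}\le\frac{A^2}{4L}.$$

The last line follows by telescoping $\|z^{(j)}-\bar z\|^2$. Substituting in (3) and maximizing over $q$, we obtain

$$S_D(\bar z)^2\le\left(\tfrac32A+E_k\right)^2+2A(A+E_k)+\tfrac12A^2\le8A^2+4E_k^2.$$

Finally, $A^2\le8L^2\mu(\ell_k^2+\nu_k^2)$. □

We can now state the upper bound.

**Theorem 1.** *Under (i)–(iii), the output of Algorithm 1 satisfies*

$$\mathbb E\,S_D(\hat x)^2\le\frac{900M^3}K\left(L\Delta+\sum_{k=0}^{K-1}\frac{\sigma^2}{N_k}\right).\tag{7}$$

*Consequently, for $\epsilon^2\le2L\Delta$, it achieves $\mathbb E\,S_D(\hat x)^2\le\epsilon^2$ with at most*

$$C\,\frac{L\Delta}{\epsilon^2}\left(\mu^{3/2}+\mu^3\frac{\sigma^2}{\epsilon^2}\right)\tag{8}$$

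*stochastic gradients.*

**Proof.** Let $Z=\frac1K\sum_{j<K}\mathbb E(2\|v^{(j)}\|^2+\|d^{(j)}\|^2)$. The variable $\tau_j$ is independent of $v^{(j)}$, and $\mathbb E\tau_j^2\le2\theta^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\ell_k^2\le\frac2M\sum_{j=k}^{k+M-1}\mathbb E\left(2\|v^{(j)}\|^2+\|d^{(j)}\|^2\right).$$

The output index takes each value with probability at most $2/K$. Averaging over it gives

$$\mathbb E\ell_k^2\le4Z,\qquad\mathbb E\nu_k^2\le3Z,\qquad\mathbb EE_k^2\le\frac2K\sum_{j<K}\frac{\sigma^2}{N_j}.$$

Lemmas 2 and 3 now imply (7). For (8), take

$$K=\left\lceil\frac{1800M^3L\Delta}{\epsilon^2}\right\rceil,\qquad N_k=1+\left\lfloor\frac{1800M^3\sigma^2}{\epsilon^2}\right\rfloor,$$

and use $M\le3\sqrt\mu$. □

**Remark 1.** The guarantee holds for every $D\in\mathcal M_\mu$ satisfying (ii) and (iii). If a fixed approximation $\hat D$ is available, one can run the method in the variables $\hat D^{1/2}x$. It is then enough that $\hat D^{-1/2}D\hat D^{-1/2}\in\mathcal M_\mu$.

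## 3. Lower complexity bounds

In this section $R=0$, and the symbols local to Section 2 are reused with new meanings. Replacing $F(x)$ by $aF(x/b)$ preserves $\mu$, $L\Delta/\epsilon^2$ and $\sigma/\epsilon$. We may therefore normalize $L$ and $\epsilon$ freely.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ such that $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$, and $|\chi'|\le2$. Put $\omega(u)=\int_0^u\chi$. Then $|\omega|\le2$, and $\omega(u)=u$ for $|u|\le1$.

### *3.1. The stochastic gradient method*

Theorem 2 shows that the factors $\mu^2$ and $\mu^4$ are not an artifact of the usual analysis.

**Theorem 2.** *Let $L\Delta/\epsilon^2\ge64$. Run (2) with $R=0$, $D_k=I$, a constant learning rate $\alpha>0$ and a constant sample size $N$. Suppose that $\min_{k\le K}\mathbb E\,S_D(x^{(k)})^2\le\epsilon^2$ for every such problem in $\mathcal P(\mu,L,\Delta,\sigma)$. Then*

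$$KN\ge c\,\frac{L\Delta}{\epsilon^2}\left(\mu^2+\mu^4\frac{\sigma^2}{\epsilon^2}\right).$$

**Proof.** Normalize $L=4$ and $\epsilon^2=\mu/8$, so that $\Delta\ge2\mu$. The noiseless problem $F(y)=2\mu(y-1)^2$, with $D=\mu$ and starting point zero, forces $\alpha<1/(2\mu)$.

Let $\eta=\alpha/N$, and suppose that $\eta\mu^2\sigma^2\ge\pi^2$. Starting at the origin, consider

$$F(s,y)=\mu\,\omega(s/\mu)\cos y+\frac{s^2}{2\mu},\qquad D=\operatorname{diag}(1/\mu,\mu).$$

Assumptions (i) and (ii) hold. Let $q=\min\{1/2,\mu\eta^2\sigma^2/\pi^2\}$. The oracle adds $\pm\pi/\eta$ to the second gradient component, with probability $q/2$ each, and is otherwise exact. Thus (iii) holds.

The iterates satisfy $y_k\in\pi\mathbb Z$ and $|s_k|\le\mu$. Writing $\varsigma_k=\cos y_k$ and $\kappa=(1-2q)^N$, we have

$$s_{k+1}=(1-\alpha/\mu)s_k-\alpha\varsigma_k,\qquad\mathbb E\,\varsigma_k\varsigma_j=\kappa^{k-j}\quad(j<k).$$

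It follows that

$$\mathbb E[\varsigma_k\,\partial_sF(s_k,y_k)]\ge1-\frac\alpha\mu\frac\kappa{1-\kappa}\ge\frac12.$$

For the last inequality, either $q=1/2$ and $\kappa=0$, or we use $\kappa/(1-\kappa)\le1/(2qN)$. Hence $\mathbb E\,S_D(x^{(k)})^2\ge\mu/4>\epsilon^2$ for every $k$, a contradiction. We conclude that $\eta\mu^2\sigma^2<\pi^2$.

Finally, take $D=1/\mu$ in one dimension, with exact gradients and starting point zero. Let $F'=-1$ up to $\Delta/2$, after which $F'$ increases with slope $4/\mu$ until it reaches zero and stays there. This problem forces $K\alpha>\Delta/2$. Therefore

$$KN>\frac\Delta{2\eta}\ge\max\left\{\mu\Delta,\frac{\mu^2\sigma^2\Delta}{2\pi^2}\right\},$$

which is the claim in our normalization. □

### *3.2. A hard function*

We call a variable *soft* if its metric weight is $1/\mu$, and *stiff* if it is $\mu$. The hard function is a chain of stages. In the current stage, a unit slope acts on one soft variable and keeps $S_D$ large. The same slope acts on $J+1$ stiff variables, which an algorithm cannot initially distinguish from the soft one. A barrier reveals $J$ of them, one at a time. The last is never revealed, and moving it together with the soft variable passes the slope to the next stage.

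Moving a soft variable alone could decrease the function by order $\mu$ in each stage. To prevent these gains from adding up, we group the stages into windows and enable at most one window at a time.

**Variables.** Let

$$J=\lfloor\sqrt\mu\rfloor,\qquad W=\lceil\mu\rceil,\qquad n=Wm,\qquad\Lambda=400m,$$

where $m\ge4\mu^5$ is an integer. The space $\mathcal H$ consists of the vectors $v=(y_{k,1},\dots,y_{k,J},t_k,s_k)_{k=1}^n$, with

$$\|v\|^2=\sum_k\Big(\sum_jw_jy_{k,j}^2+t_k^2+s_k^2\Big),\qquad w_j=\frac1J\ \ (j<J),\qquad w_J=1.$$

Gradients and projections in $\mathcal H$ refer to this inner product. The operator $D_0$ multiplies every $s_k$ by $1/\mu$ and all other variables by $\mu$.

Stage $k$ is *long* if $m$ divides $k$, and *short* otherwise. For $1\le i\le W$, window $i$ consists of the stages $(i-1)m<k<im$. Set $y_{k,0}=0$ and define

$$h_k=\sum_jw_jy_{k,j}+2t_k,\qquad e_k=t_k-y_{k,J},\qquad c_i=\frac{s_{im}+t_{im}}2-y_{im,J}.$$

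With $V_k=\sum_j|y_{k,j}-y_{k,j-1}|$, we have

$$|h_k-2e_k|\le4V_k.\tag{9}$$

**Barriers.** Let $\psi$ be the convolution of $u_+$ with a fixed even $C^\infty$ probability density supported in $[-1,1]$. Then $\psi$ is convex, vanishes on $(-\infty,-1]$, and satisfies

$$\psi(u)-\psi(-u)=u,\qquad u_+\le\psi(u)\le u_++1.$$

Put $\beta(u)=\psi(u)+\psi(-u)$ and

$$B_k=\frac1J\sum_{j=1}^J\beta\big(J(y_{k,j}-y_{k,j-1})\big).$$

Note that $B_k\ge V_k$, $\beta'(0)=0$, $|\beta'|\le1$, and $|\beta'(u)|=1$ for $|u|\ge1$.

**Windows.** Define

$$A_i=\left(1-\chi\Big(\frac{c_{i-1}}{2\Lambda}\Big)\right)\prod_{l=i}^W\chi\Big(\frac{c_l}\Lambda\Big),$$

omitting the first factor when $i=1$. At each point, at most one $A_i$ is nonzero. Wherever $A_i=0$, all its derivatives vanish.

Let $\Omega(a)=46(1-a)+5\mu\chi(4a)$. Put $z_k=\Omega(A_i)$ for the short stages of window $i$, and $z_k=0$ for the long stages.

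**Slopes.** Let $\ell_k=9$ for short stages and $\ell_k=4\Lambda+1$ for long stages. Set

$$H_k=z_k+\chi(e_{k-1}/4)\chi(e_k/4)+2\psi(e_k-\ell_k)+2\psi(-e_k-\ell_k),$$

$$\Phi_k=\psi(-h_k-H_k)-\psi(h_k-H_k),$$

omitting the product of cutoffs when $k=1$.

We regard $\Phi_k$ as a function of four independent arguments $(h_k,e_k,e_{k-1},z_k)$, and denote its partial derivatives by $\Phi_k^h,\Phi_k^e,\Phi_k^-,\Phi_k^z$. Its partial derivatives of orders one to three are bounded by absolute constants. In particular, since $H_k\ge0$,

$$|\Phi_k^h|\le1,\qquad|\Phi_k^e|\le\tfrac52,\qquad|\Phi_k^-|\le\tfrac12,\qquad|\Phi_k^z|\le1.\tag{10}$$

Stage $k$ is *active* if $|h_k|>H_k-1$. In an inactive stage, $\Phi_k$ and all its derivatives vanish. Since $H_k\ge z_k+2(|e_k|-\ell_k)_+$, inequality (9) shows that every active stage satisfies

$$4V_k>z_k-2\ell_k-1.\tag{11}$$

**The function.** Put $\delta_k=\mu\,\omega((s_k-t_k)/\mu)$ and $\delta_0=0$. Define

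$$G=\sum_{k=1}^nG_k,\qquad G_k=8B_k+\Phi_k+\left(\Phi_k^h+\tfrac12\Phi_k^e\right)\delta_k+\tfrac12\Phi_k^-\delta_{k-1}.\tag{12}$$

Call $v$ *balanced* if $s_k=t_k$ for all $k$. The last two terms of (12) split the slope equally between $s_k$ and $t_k$. At a balanced point, direct differentiation gives

$$\partial_{s_k}G=\partial_{t_k}G=\Phi_k^h+\tfrac12\Phi_k^e+\tfrac12\Phi_{k+1}^-+\sum_l\Phi_l^z\,\partial_{s_k}z_l,\tag{13}$$

with the convention $\Phi_{n+1}^-=0$.

Lemma 4 bounds the curvature and the initial gap of $G$.

**Lemma 4.** *There are absolute constants $L_0,C_0$ such that*

$$-L_0D_0\preceq\nabla^2G\preceq L_0D_0,\qquad G(0)-\inf G\le C_0m\mu.$$

**Proof.** Let dots denote derivatives along a line with direction $\dot v$. The barriers contribute at most

$$CJ\sum_{k,j}\dot y_{k,j}^2\le CJ^2\sum_{k,j}w_j\dot y_{k,j}^2\le C\|\dot v\|_{D_0}^2$$

to $|\ddot G|$. Writing $b_k=|\dot s_k-\dot t_k|$, we have

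$$|\delta_k|\le2\mu,\qquad|\dot\delta_k|\le b_k,\qquad|\ddot\delta_k|\le2b_k^2/\mu.$$

By the product rule and $2ab\le\mu a^2+b^2/\mu$, the remaining terms contribute at most

$$C\sum_k\left[\mu(\dot h_k^2+\dot e_k^2)+\frac{b_k^2}\mu+\mu(\dot z_k^2+|\ddot z_k|)\right].$$

The forms $h_k$ and $e_k$ have bounded norm and involve only stiff variables of stage $k$. Thus the first two summands total at most $C\|\dot v\|_{D_0}^2$. The derivatives of $z_k$ vanish outside one window, and within that window

$$|\dot z_k|\le C\mu\sqrt W\,\|\dot v\|/m,\qquad|\ddot z_k|\le C\mu W\|\dot v\|^2/m^2.$$

The last summand therefore totals at most $C\mu^4\|\dot v\|^2/m\le C\|\dot v\|_{D_0}^2$. This proves the first assertion.

By (9), $|h_k|-H_k\le4V_k+2\ell_k$, so $\Phi_k\ge-4V_k-2\ell_k-1$. By (10), the last two terms of $G_k$ have total modulus at most $5\mu$. Hence

$$G_k\ge4V_k-2\ell_k-1-5\mu.\tag{14}$$

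Consider a short stage in a window with $A_i=0$, so that $z_k=46+5\mu$. If it is inactive, then $G_k=8B_k\ge0$. If it is active, (11) and (14) again give $G_k\ge0$. At most $m$ other short stages and $W$ long stages remain, so

$$G\ge-m(19+5\mu)-W(8\Lambda+3+5\mu)\ge-Cm\mu.$$

Finally, $G(0)=8n\beta(0)\le16n$. □

Lemma 5 excludes approximate stationarity before the end of the chain.

**Lemma 5.** *If $v$ is balanced and $e_n=0$, then $\|\nabla G(v)\|_{D_0^{-1}}\ge\sqrt\mu/2$.*

**Proof.** We first find a stage with $H_k=0$. Note that $c_i=e_{im}$. Any long stage with $8\le|e_k|\le4\Lambda$ has $H_k=0$.

If there is no such long stage, let $i-1$ be the largest index with $|c_{i-1}|>4\Lambda$, taking $i=1$ if there is none. Since $c_W=0$, we have $i\le W$. Also, $|c_l|<8$ for $l\ge i$, so $A_i=1$. Let $k$ be the first index greater than $(i-1)m$ with $|e_k|<8$. Then $k\le im$, $z_k=0$, and either $k=1$ or $|e_{k-1}|\ge8$. Again $H_k=0$.

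For this stage, $\Phi_k^h=-1$. Moreover, $\Phi_k^e=0$, because each summand of $H_k$ is at its minimum. By (10) and (13),

$$|\partial_{s_k}G|\ge\frac34-|\Sigma|,\qquad\Sigma:=\sum_l\Phi_l^z\,\partial_{s_k}z_l.$$

It suffices to have $|\Sigma|\le1/4$. Only active stages in a window with $A_i\ne0$ contribute to $\Sigma$, and each contributes at most $|\Omega'(A_i)|/\Lambda$ in modulus. If such a window exists, there are three cases.

If $A_i\ge1/2$, then $|\Omega'(A_i)|=46$, so $|\Sigma|\le46m/\Lambda<1/4$.

If $A_i<1/2$ and the window has at most $\mu^2$ active stages, then $|\Omega'|\le86\mu$ gives $|\Sigma|\le86\mu^3/\Lambda<1/4$.

In the remaining case, more than $\mu^2$ active short stages $l$ have $z_l>23$, and we bound the gradient directly. By (11), each has $V_l>1$, so $J|y_{l,j}-y_{l,j-1}|>1$ for some $j$. Consider the direction that adds one to $y_{l,j},\dots,y_{l,J},t_l,s_l$. Its norm is at most $2$. It preserves $e_l$ and $s_l-t_l$, and changes only one term of $B_l$. The derivative of $8B_l$ in this direction has modulus $8$, while that of all other terms is at most $4$. The component of $\nabla G$ in stage $l$ thus has norm at least $2$. Summing over these stages gives

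$$\|\nabla G\|^2_{D_0^{-1}}\ge\|\nabla G\|^2/\mu\ge4\mu.\qquad\square$$

We now describe the order in which directions are revealed. Write $r=(k-1)J+j$, with $1\le k\le n$ and $0\le j<J$. Let $\mathcal V_r$ be the space of balanced vectors that vanish in all stages after $k$ and satisfy

$$y_{k,j+1}=\dots=y_{k,J}=t_k=s_k.$$

These spaces increase with $r$, and Lemma 5 applies to all their points. Let $q_r(v)$ be the gradient of the single barrier term $\frac8J\beta(J(y_{k,j+1}-y_{k,j}))$.

**Lemma 6.** *If $r<nJ-1$ and $v\in\mathcal V_r$, then*

$$\nabla G(v)-q_r(v)\in\mathcal V_r,\qquad q_r(v)\in\mathcal V_{r+1},\qquad\|q_r(v)\|^2_{D_0^{-1}}\le\frac{128J}\mu.$$

**Proof.** The vector $q_r$ involves only the stiff variables $y_{k,j}$ and $y_{k,j+1}$, and the corresponding partial derivatives have modulus at most $8$. This gives the last two assertions.

By (13), $\nabla G(v)$ is balanced. For $l\ge k$ we have $e_l=0$. The functions $H$ and $A$ are locally independent of these $e_l$, and of every $c_i$ with $im\ge k$. Each stage $l>k$ has $h_l=0$ and $H_l\ge1$, so it is inactive. Its barrier also has zero gradient. Thus $\nabla G(v)$ vanishes after stage $k$.

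In stage $k$, the gradient of the terms other than the barrier has all entries equal to $\Phi_k^h$. Barrier terms with index at most $j$ involve only $y_{k,1},\dots,y_{k,j}$, and those with index greater than $j+1$ have zero gradient. Removing $q_r$ therefore leaves a vector in $\mathcal V_r$. □

### *3.3. Arbitrary algorithms*

To allow queries of arbitrarily large norm, we need a bound on the behavior of $G$ under dilations.

**Lemma 7.** *Let $\hat G(v,\lambda)=\lambda\,(G(v/\lambda)-\inf G)$. On $\lambda\ge1$, the derivatives $\partial_\lambda\hat G$, $\nabla_v\partial_\lambda\hat G$ and $\partial_\lambda^2\hat G$ are bounded by a number $K_0$ that is polynomial in $m$.*

**Proof.** Write $Ef=\langle v,\nabla f\rangle$. Let $\mathcal B$ be the algebra of bounded smooth functions that remain bounded after any finite sequence of partial derivatives and applications of $E$. It is closed under composition with smooth functions.

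Let $\mathcal L$ be the space of smooth $f$ such that $f-Ef$ and all first partial derivatives of $f$ belong to $\mathcal B$. It contains $\mathcal B$ and all linear functions. For $f\in\mathcal L$ and smooth $\phi$,

$$E\phi(f)=f\phi'(f)-\phi'(f)(f-Ef).$$

Iterating this identity and the chain rule shows that $\phi(f)\in\mathcal B$ whenever $\phi'$ has compact support. Applying this fact to $\phi'(u)$ and $\phi(u)-u\phi'(u)$ shows that $\phi(f)\in\mathcal L$ whenever $\phi''$ has compact support.

Consequently, $z_k,\delta_k,\Phi_k^h,\Phi_k^e,\Phi_k^-\in\mathcal B$, while $B_k,H_k,\Phi_k\in\mathcal L$. Thus $G\in\mathcal L$, and $\Gamma=G-\inf G-EG\in\mathcal B$. The three derivatives in the statement are $\Gamma$, $\nabla\Gamma/\lambda$ and $-E\Gamma/\lambda$, evaluated at $v/\lambda$.

The bounds are polynomial in $m$ because (12) has a fixed depth of composition, polynomially many terms and polynomially bounded coefficients, and the factors of $A_i$ lie in $[0,1]$. □

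The last theorem shows that (8) is optimal.

**Theorem 3.** *There are absolute constants $c,C$ such that the following hold whenever $L\Delta/\epsilon^2\ge C\mu^5$.*

a. *Let $\sigma>0$. There is a dimension $d$, polynomial in $L\Delta/\epsilon^2$, $\sigma/\epsilon$ and $\epsilon/\sigma$, with the following property. For every randomized algorithm making at most*
$$c\,\frac{L\Delta}{\epsilon^2}\left(\mu^{3/2}+\mu^3\frac{\sigma^2}{\epsilon^2}\right)\tag{15}$$
*queries, there is a problem in $\mathcal P(\mu,L,\Delta,\sigma)$ on $\mathbb R^d$, with $R=0$ and diagonal $D$, for which the output satisfies $S_D(\hat x)\ge2\epsilon$ with probability at least $1/2$.*

b. *Let $\sigma=0$. In sufficiently large dimension, every deterministic algorithm needs at least $c\mu^{3/2}L\Delta/\epsilon^2$ queries to guarantee $S_D(\hat x)\le\epsilon$ on $\mathcal P(\mu,L,\Delta,0)$. This holds even if each query also returns $F(x)$.*

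**Proof.** Normalize $L=L_0+1$ and $\epsilon=\sqrt\mu/8$. Take $m=\lfloor\Delta/(C_0\mu)\rfloor$. The hypothesis ensures that $m\ge4\mu^5$ and $m\ge cL\Delta/\epsilon^2$. The starting point is zero. We first prove part *a*.

**Random embedding.** Let $Q$ be a large multiple of $J$. Divide the coordinates of $\mathbb R^d$ into $n$ blocks of size $(4-1/J)Q$. Independently in each block, choose a uniformly random partition into groups of sizes $w_1Q,\dots,w_JQ,Q,Q$. These groups correspond to $y_{k,1},\dots,y_{k,J},t_k,s_k$. Give every coordinate an independent uniform sign.

Define $U:\mathcal H\to\mathbb R^d$ by assigning to each coordinate the variable of its group, multiplied by its sign and by $Q^{-1/2}$. This is an isometry. Let $D$ be diagonal, with entry $1/\mu$ on the groups of the $s_k$ and entry $\mu$ elsewhere. Then $DU=UD_0$.

For a large $\varrho\ge1$, put

$$\lambda(x)=\sqrt{1+\|x\|^2/\varrho^2},\qquad v(x)=\frac{U^*x}{\lambda(x)},\qquad F(x)=\hat G(U^*x,\lambda(x)).$$

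We have $F\ge0$ and $F(0)\le\Delta$. Since $\|\nabla\lambda\|\le1/\varrho$ and $\|\nabla^2\lambda\|\le1/\varrho^2$, Lemma 7 gives

$$\|\nabla F(x)-U\nabla G(v(x))\|\le\frac{K_0}\varrho,\qquad\left\|\nabla^2F(x)-\frac{U\nabla^2G(v(x))U^*}{\lambda(x)}\right\|\le\frac{4K_0}\varrho.\tag{16}$$

For $\varrho\ge4\mu K_0$, Lemma 4 implies $-LD\preceq\nabla^2F\preceq LD$. Thus (i) and (ii) hold.

**The oracle.** Let $\bar r=nJ-1$. For $r<\bar r$, let $\Pi_r$ be the orthogonal projection onto $\mathcal V_r$, and set $\Pi_{\bar r}=I$. Given a small $\eta>0$, let $r(x)$ be the largest $r\in\{1,\dots,\bar r\}$ such that

$$\|(\Pi_r-\Pi_{r-1})v(x)\|>\eta,$$

or zero if there is none. Define

$$\frac1p=1+\frac{\mu\sigma^2}{256J},\qquad p'=\frac p{nJ}.$$

Each query draws independent Bernoulli variables $\zeta,\zeta'$ with means $p,p'$. If $r(x)=\bar r$, the oracle returns $\nabla F(x)$. Otherwise, with $r=r(x)$ and $\bar v=\Pi_rv(x)$, it returns

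$$U\big(\nabla G(\bar v)-q_r(\bar v)\big)+\frac\zeta p\,Uq_r(\bar v)+\frac{\zeta'}{p'}\big(\nabla F(x)-U\nabla G(\bar v)\big).\tag{17}$$

This estimator is unbiased. Since $\|v(x)-\bar v\|\le\eta\sqrt{nJ}$, Lemma 4 and (16) give

$$\|\nabla F(x)-U\nabla G(\bar v)\|\le\eta':=L_0\mu\eta\sqrt{nJ}+K_0/\varrho.$$

Choose $\eta$ and $\varrho$ so that $\eta'\le1/4$ and $\mu(\eta')^2/p'\le\sigma^2/2$. By Lemma 6, the variance of (17) in the $D^{-1}$ norm is at most

$$\left(\frac1p-1\right)\frac{128J}\mu+\frac{\mu(\eta')^2}{p'}\le\sigma^2.$$

Thus (iii) holds. Lemma 5 also gives

$$r(x)<\bar r\quad\Longrightarrow\quad S_D(x)\ge\frac{\sqrt\mu}2-\sqrt\mu\,\eta'\ge2\epsilon.\tag{18}$$

**Hidden directions.** For $r=(k-1)J+j<\bar r$, let $\mathcal I_r$ record the signs in blocks $1,\dots,k$, all the $y$-groups in earlier blocks, and the first $j$ groups of block $k$. This information increases with $r$ and determines $U$ on $\mathcal V_r$. We claim that, if $x$ is a function of $\mathcal I_r$, then

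$$\mathbb E\left(\|(I-\Pi_r)v(x)\|^2\mid\mathcal I_r\right)\le\frac{(J+2)\varrho^2}Q.\tag{19}$$

Choose an orthonormal basis of $\mathcal V_r^\perp$ whose vectors are each supported in one stage. There are at most $J+2$ per stage. Let $a$ be such a vector in stage $l$, and let $x_l$ be block $l$ of $x$.

If $l>k$, the random signs and partition give $\mathbb E((x^TUa)^2\mid\mathcal I_r)\le\|x_l\|^2/Q$. If $l\le k$, then, up to known signs, $Ua$ is a uniformly permuted unit vector with zero sum on the unassigned coordinates of that block. There are at least $2Q$ such coordinates. Its second moment matrix is therefore at most $I/(2Q-1)$, and the same bound holds. Summing over the basis and using $\|x\|/\lambda(x)\le\varrho$ proves (19).

**Number of queries.** Suppose that the algorithm makes $K\le nJ/(16p)$ queries. With probability at least $1-1/8-1/16$, at most $nJ/2$ of the variables $\zeta$ equal one and all the variables $\zeta'$ vanish. Fix such outcomes, together with the internal randomness of the algorithm. They are independent of $U$.

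Let $r_i$ count the outcomes $\zeta=1$ before query $i$, treating the output as query $K+1$. Then $r_i\le nJ/2<\bar r$.

Consider a simulated run in which the answer to $x_i$ is computed from (17) with $v(x_i)$ replaced by $\Pi_{r_i}v(x_i)$, including in the definition of $r(x_i)$. By Lemma 6, this answer is determined by $\mathcal I_{r_{i+1}}$. Inductively, $x_i$ is a function of $\mathcal I_{r_i}$.

Take $Q\ge4(nJ/p+1)(J+2)\varrho^2/\eta^2$. By (19) and Markov's inequality, with probability at least $3/4$,

$$\|(I-\Pi_{r_i})v(x_i)\|\le\eta\qquad\text{for all }i\le K+1.$$

On this event, $r(x_i)\le r_i$ and the simulated answers equal the true ones. The two runs coincide, so (18) applies to the output. The overall probability is at least $9/16$. By averaging, some fixed $U$ has the required property.

Finally,

$$\frac{nJ}p\ge m\mu\left(\frac{\sqrt\mu}2+\frac{\mu\sigma^2}{256}\right),$$

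which gives (15) because $\epsilon^2=\mu/64$. All the parameters $\varrho$, $1/\eta$ and $Q$ can be chosen polynomial in the stated quantities.

**Exact oracles.** For part *b*, take $d\ge\dim\mathcal H+nJ$ and

$$F(x)=G(U^*x),\qquad D=UD_0U^*+I-UU^*.$$

We construct the isometry $U$ during the run. When query $x_i$ is made, with $i=0,1,\dots$, it has been defined on $\mathcal V_i$. Extend it to $\mathcal V_{i+1}$ using new directions orthogonal to $x_0,\dots,x_i$. At the end, complete it using directions orthogonal to all queries and to the output.

Then $U^*x_i\in\mathcal V_i$. By Lemma 6, $F(x_i)$ and $\nabla F(x_i)$ do not depend on the later choices. If fewer than $nJ-1$ queries are made, Lemma 5 gives $S_D(\hat x)\ge4\epsilon$. Since $nJ-1\ge c\mu^{3/2}L\Delta/\epsilon^2$, the proof is complete. □

**Remark 2.** Theorem 3 concerns high dimension and the accuracy range $L\Delta/\epsilon^2\ge C\mu^5$. Part *a* uses the bounded-variance model (iii). It does not cover methods that exploit smooth individual losses by evaluating the same sample at several points, as variance reduction and the line search of [1] do. It allows arbitrarily small positive $\sigma$, but for $\sigma=0$ we have proved the lower bound only for deterministic algorithms and general metrics.

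## 4. Conclusions

We determined the cost of not knowing the metric in smooth non-convex stochastic optimization. The deterministic and stochastic terms of the classical complexity are multiplied by $\mu^{3/2}$ and $\mu^3$, respectively. In the worst case, therefore, no rule based on stochastic gradients can match the best scaling matrix, even among diagonal ones. The factors $\mu^{1/2}$ and $\mu$ that can be recovered relative to the stochastic gradient method are obtained by momentum alone. The corresponding complexities for finite sums of smooth losses, and for randomized algorithms with exact gradients, remain open.
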